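# The exact stability of kernel methods in the weights of Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneous and hierarchical Gaussian kernels depend on weights which are tuned numerically and are therefore known only approximately. We ask how far a support vector machine (SVM) can move if these weights move by $\delta$. For general convex Lipschitz losses, the best known bound is of order $\delta^{1/2}/\lambda$. We show that the correct exponent is neither $1/2$ nor $1$, but $2/3$. For inhomogeneous Gaussian kernels in dimension $d\ge4$ and the hinge or pinball loss, we determine the worst case up to constant factors, simultaneously in $\delta$, $d$ and $\lambda$. For hierarchical Gaussian kernels of any depth, the SVM is $2/3$-Hölder continuous in the first layer and Lipschitz continuous in all other layers. For quantile regression, the exponent $2/3$ is exact even for a fixed generic distribution.

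**Key words and phrases.** Support vector machine; total stability; Gaussian kernel; hyperparameter; Hölder continuity.

**AMS Subject Classification Numbers.** 68Q32, 62G35, 46E22, 90C31.

## 1 Introduction

SVMs are often used with kernels which give each input variable its own weight. The standard example is the inhomogeneous Gaussian kernel
$$k_w(x,x')=\exp\Big(-\sum_{j=1}^d w_j^2(x_j-x_j')^2\Big),\tag{1.1}$$
which also forms the first layer of the hierarchical Gaussian kernels of Steinwart et al. (2016). The weights are chosen by a search or by gradient descent, and a small weight nearly removes a variable, see e.g. Chapelle et al. (2002). We refer to Keerthi and Lin (2003) for extreme values of a common kernel width, and to Li and Ruan (2025) for kernel learning with the least squares loss.

Christmann et al. (2018) studied the *total stability* of the SVM $f_{\mathrm P,\lambda,k}$, i.e. its behaviour under joint changes of the distribution, the regularization parameter and the kernel. Their Theorem 2.7 and Corollary 4.2 give Lipschitz continuity in the weights if the loss is smooth and $\lambda$ is large. Their Theorem 2.10 covers nonsmooth losses, but needs nested reproducing kernel Hilbert spaces (RKHSs) and measures the perturbation in an RKHS norm. Köhler and Christmann (2022) removed these restrictions at the price of a square root. For the kernels (1.1) their bound is of order $|w-v|^{1/2}/\lambda$.

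This leaves a simple question which, to our knowledge, has not been asked. *The kernel is an analytic function of its weights. Is the SVM with the hinge or the pinball loss at least a Lipschitz function of them, and if not, how regular is it?*

It is not Lipschitz. For the hinge loss we prove
$$\sup_{\mathrm P,\ |w-v|\le\delta}\|f_{\mathrm P,\lambda,k_w}-f_{\mathrm P,\lambda,k_v}\|_\infty\ \asymp\ \min\Big\{\frac1{\sqrt\lambda},\frac\delta\lambda\Big\}+\frac{\min\{\delta^{1/2},\,d^{1/6}\delta^{2/3}\}}{\sqrt\lambda}\tag{1.2}$$
with absolute constants. Here the inputs lie in $[-1,1]^d$, the weights lie in the Euclidean unit ball, $d\ge4$, $\lambda\le1/32$ and $\delta\le1$.

Section 2 treats inhomogeneous Gaussian kernels, with Theorems 2.2 and 2.4 as the main results. Section 3 treats hierarchical kernels and generic distributions. The examples in Section 4 show where the exponent $2/3$ comes from, and Section 5 lists some remaining questions. The proofs are collected in the appendix.

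## 2 Results for inhomogeneous Gaussian kernels

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm over $\mathcal X$ or $\mathcal X\times\mathcal X$. For a signed measure $\mu$, $\|\mu\|_{tv}$ is the total mass of $|\mu|$. The following assumption is in force throughout.

**Assumption 2.1.** Let $\mathcal X=[-1,1]^d$ and let $\mathcal Y\subset\mathbb R$ be closed. The loss $L:\mathcal Y\times\mathbb R\to[0,\infty)$ is measurable. In its second argument it is convex and Lipschitz continuous with constant $|L|_1\in(0,\infty)$.

For a Borel probability measure $\mathrm P$ on $\mathcal X\times\mathcal Y$, a number $\lambda>0$, and a continuous kernel $k$ with RKHS $H$, the SVM is
$$f_{\mathrm P,\lambda,k}=\arg\min_{f\in H}\ \mathbb E_{\mathrm P}\big[L(Y,f(X))-L(Y,0)\big]+\lambda\|f\|_H^2 .$$

Fix $B\in(0,\infty]$ such that every $L(y,\cdot)$ is affine on $(-\infty,-B)$ and on $(B,\infty)$. The choice $B=\infty$ is always allowed. Define
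$$M=\frac{|L|_1}{2\lambda},\qquad R=\sqrt{M\min\{B,M\}},\qquad \psi_d(\delta)=\min\{\delta^{1/2},\,d^{1/6}\delta^{2/3}\}.$$
As in Christmann et al. (2018), the weights are normalized. They belong to $\mathcal W_d=\{w\in[0,\infty)^d:|w|\le1\}$.

**Theorem 2.2.** *For all $\mathrm P$, all $\lambda>0$ and all $w,v\in\mathcal W_d$ we have, with $\delta=|w-v|$,*
$$\|f_{\mathrm P,\lambda,k_w}-f_{\mathrm P,\lambda,k_v}\|_\infty\le\min\big\{2R,\ 19M\delta+5R\,\psi_d(\delta)\big\}.$$

Let $\Omega_{d,\lambda}(\delta)$ be the supremum of the left-hand side over all $\mathrm P$ and all $w,v\in\mathcal W_d$ with $|w-v|\le\delta$. Our lower bound applies to losses with a kink. The symbol $\partial L$ denotes the subdifferential in the second argument.

**Assumption 2.3.** There are $t>0$, $\sigma\in(0,1]$ and $y_+,y_-\in\mathcal Y$ such that
$$[-\sigma|L|_1,0]\subset\partial L(y_+,t)\qquad\text{and}\qquad[0,\sigma|L|_1]\subset\partial L(y_-,-t).$$

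**Theorem 2.4.** *Let Assumption 2.3 hold with $16t\le\sigma M$, and put $R_0=\sqrt{\sigma tM}$. Then, for all $d\ge4$ and $\delta\in(0,1]$,*
$$\Omega_{d,\lambda}(\delta)\ge\max\Big\{\frac{R_0\,\psi_d(\delta)}{60},\ \frac{\min\{R_0,\sigma M\delta\}}{600}\Big\}.$$

The two theorems match for the usual nonsmooth losses.

**Corollary 2.5.** *For all $d\ge4$ and $\delta\in(0,1]$,*
$$\Omega_{d,\lambda}(\delta)\asymp\min\{R,M\delta\}+R\,\psi_d(\delta)$$
*in each of the following cases.*

1. *The hinge loss $\max\{0,1-yt\}$, with $\mathcal Y=\{-1,1\}$, $B=1$ and $\lambda\le1/32$.*
2. *The pinball loss $\max\{\tau(y-t),(\tau-1)(y-t)\}$, $\tau\in(0,1)$, with $\mathcal Y=[-B,B]\cap\mathbb R$, any $B\in(0,\infty]$ and any $\lambda>0$.*
3. *The $\epsilon$-insensitive loss $\max\{0,|y-t|-\epsilon\}$, with $\mathcal Y=\mathbb R$, $B=\infty$ and any $\lambda>0$.*

*The implied constants depend only on $\tau$ in the second case and are absolute in the others.*

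The first case is (1.2). We also obtain a total stability bound.

**Corollary 2.6.** *Let $w,v\in\mathcal W_d$, and compute $M$ and $R$ with $\lambda=\min\{\lambda_1,\lambda_2\}$. Then*
$$\|f_{\mathrm P_1,\lambda_1,k_w}-f_{\mathrm P_2,\lambda_2,k_v}\|_\infty\le2M\|\mathrm P_1-\mathrm P_2\|_{tv}+\frac{2M}{\lambda}|\lambda_1-\lambda_2|+19M|w-v|+5R\,\psi_d(|w-v|).$$

**Remark 2.7.** The two branches of $\psi_d$ meet at $\delta=1/d$. Thus the exponent is $2/3$ in every fixed dimension $d\ge4$, whereas $1/2$ is the best exponent with a constant independent of $d$. Even in the second regime, Theorem 2.2 lowers the factor in front of $\delta^{1/2}$ from $\lambda^{-1}$ to $\lambda^{-1/2}$ if $B<\infty$.

## 3 Results for hierarchical Gaussian kernels

Fix $\gamma_1,\dots,\gamma_m>0$ and a finite rooted tree with $m$ layers. The leaves form layer $1$ and the root forms layer $m$. Every node $u$ carries a vector $w_u$ of nonnegative weights with $|w_u|\le1$. For a leaf $u$, and for a node $u$ in layer $i\ge2$, we define respectively
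$$k_u(x,x')=\exp\Big(-2\gamma_1^{-2}\sum_{j=1}^dw_{u,j}^2(x_j-x_j')^2\Big),\qquad k_u=\exp\Big(-2\gamma_i^{-2}\sum_{c\text{ child of }u}w_{u,c}^2(1-k_c)\Big).$$
The kernel at the root is the hierarchical Gaussian kernel $k_{\mathbf W}$ with weights $\mathbf W=(w_u)_u$. We allow zero weights, so a change of the index sets of Steinwart et al. (2016) is a special change of $\mathbf W$. Put $\Gamma_i=\prod_{j=i}^m(\sqrt2/\gamma_j)$ and $\Gamma_{m+1}=1$.

**Theorem 3.1.** *Let $\mathbf W=(w_u)$ and $\mathbf V=(v_u)$ be two such families, and let $\delta_i$ be the maximum of $|w_u-v_u|$ over layer $i$. Then, for all $\mathrm P$ and all $\lambda>0$,*
$$\|f_{\mathrm P,\lambda,k_{\mathbf W}}-f_{\mathrm P,\lambda,k_{\mathbf V}}\|_\infty\le(15\Gamma_1+2\Gamma_2)\,M\,\psi_d(\delta_1)+2M\sum_{i=2}^m\Gamma_i\,\delta_i .$$

So only the first layer can destroy Lipschitz continuity. The next theorem shows that it does so at every depth. It also shows that the distribution need not depend on $\delta$, as it does in Theorem 2.4.

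A symmetric probability measure $\Lambda$ on $\mathbb R^d$ is the *spectral measure* of $k$ if $k(x,x')=\int e^{i\langle\xi,x-x'\rangle}\,d\Lambda(\xi)$. To vary the weight of the first variable we put
$$T_sx=(sx_1,x_2,\dots,x_d),\qquad k^{(s)}(x,x')=k(T_sx,T_sx').$$

**Theorem 3.2.** *Let $d\ge2$, $\mathcal Y=\mathbb R$, $\lambda>0$, and let $L$ be a pinball loss. Suppose that $k$ has a spectral measure which has full support and finite fourth moments, and which is invariant under $\xi_1\mapsto-\xi_1$. Let $\phi:(0,1]\to(0,\infty)$ satisfy $\phi(\delta)=o(\delta^{2/3})$ as $\delta\to0$. Then the distributions $\mathrm P$ with*
$$\sup_{0<s<r\le1}\frac{\|f_{\mathrm P,\lambda,k^{(r)}}-f_{\mathrm P,\lambda,k^{(s)}}\|_\infty}{\phi(r-s)}=\infty$$
*form a dense $G_\delta$ set in the topology of weak convergence.*

*The assumptions on $k$ hold for $k_{\mathbf W}$ if all weights above the first layer are positive and each variable has a positive weight in some leaf.*

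Take $\phi(\delta)=\delta^{2/3}/\log(e/\delta)$. Theorems 3.1 and 3.2 then show that, for $d\ge2$, every tree and a generic $\mathrm P$, the best Hölder exponent of the quantile regression estimate $\mathbf W\mapsto f_{\mathrm P,\lambda,k_{\mathbf W}}$ is exactly $2/3$.

## 4 Examples

Eight data points suffice to see the exponent. Take the hinge loss, $\lambda=1/32$, $d=4$ and $0<a\le1/2$. Define positive numbers $b,\eta$ by $b^2=a^2-3a^4$ and $\eta^2=3a^4-\log\cosh(2a^2)$. For $y=\pm1$, give the label $y$ to the points
$$(\pm1,0,\eta,y)\qquad\text{and}\qquad(0,\pm1,-\eta,y).$$
For $w=(a,b,\frac12,\frac12)$, the support vectors are the points of the first kind. For $v=(b,a,\frac12,\frac12)$, they are the points of the second kind. We have $|w-v|\le5a^3$, but the two predictions at $(0,0,1,1)$ differ by at least $a^2/3$. This is the case $n=1$ of the first construction in the proof of Theorem 2.4.

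The effect needs two ingredients. The ratios of the weights must change, and the kernel must contain the normalizing factors in
$$k_w(x,x')=e^{-\sum_jw_j^2x_j^2}\ \tilde k_w(x,x')\ e^{-\sum_jw_j^2x_j'^2},\qquad\tilde k_w(x,x')=e^{2\sum_jw_j^2x_jx_j'} .$$
Without either of them the SVM is Lipschitz continuous.

**Proposition 4.1.** *Let $w,v\in\mathcal W_d$. The following statements hold for all $\mathrm P$ and all $\lambda>0$.*

1. *If $v=sw$ with $0<s\le1$, then $\|f_{\mathrm P,\lambda,k_w}-f_{\mathrm P,\lambda,k_v}\|_\infty\le16\sqrt d\,M|w-v|$.*
2. *$\|f_{\mathrm P,\lambda,\tilde k_w}-f_{\mathrm P,\lambda,\tilde k_v}\|_\infty\le51M|w-v|$.*

The first part covers the ordinary Gaussian RBF kernel. It also shows that Theorem 3.2 fails for $d=1$.

## 5 Discussion

The exponent $2/3$ comes from a balance of two bounds. If a weight of size $\theta\ge\delta$ moves by $\delta$, the SVM moves by at most a multiple of $\min\{\delta/\theta,\sqrt{\theta\delta}\}$. This is largest at $\theta=\delta^{1/3}$, and Theorem 2.4 shows that the resulting order is attained. The most sensitive variables are therefore those which have been almost, but not completely, switched off.

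Some questions remain open. We have not determined the exact dependence on $\lambda$ for $d=2,3$, or for depth $m\ge2$. We proved the generic statement only for the pinball loss. Finally, rough kernels such as the Laplace kernel are not covered by Theorem 3.2 and may have other exponents.

## 6 Appendix

### 6.1 Appendix A: Some tools

We use three published results. All of them hold under Assumption 2.1 for continuous kernels on $\mathcal X$.

**(R)** (Christmann et al., 2009, in particular Theorem 7.) The SVM $f=f_{\mathrm P,\lambda,k}$ exists and is unique. There is a measurable $h$ with $h(x,y)\in\partial L(y,f(x))$ such that
$$f=k\mu:=\int k(\cdot,x)\,d\mu(x,y),\qquad d\mu=-\frac{h}{2\lambda}\,d\mathrm P .$$
We call $\mu$ a *dual measure* of $f$. Conversely, by convexity, every function with such a representation is the SVM.

**(S)** (Köhler and Christmann, 2022, Theorem 2.1 of the arXiv version.) If $k_i(x,x)\le1$ for all $x$ and $\lambda=\min\{\lambda_1,\lambda_2\}$, then
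$$\|f_{\mathrm P_1,\lambda_1,k_1}-f_{\mathrm P_2,\lambda_2,k_2}\|_\infty\le\frac{|L|_1}{\lambda}\Big(\|\mathrm P_1-\mathrm P_2\|_{tv}+\frac{|\lambda_1-\lambda_2|}{\lambda}+\frac{\|k_1-k_2\|_\infty}2+\|k_1-k_2\|_\infty^{1/2}\Big).$$

**(W)** (Hable and Christmann, 2011.) If $L$ is continuous, then $\mathrm P\mapsto f_{\mathrm P,\lambda,k}\in H$ is continuous with respect to weak convergence.

In the rest of this subsection $\mathrm P$ and $\lambda$ are fixed, and $f_i=k_i\mu_i$ is the SVM for the kernel $k_i$. The monotonicity in the next lemma also underlies the proofs of Christmann et al. (2018).

**Lemma 6.1.** *We have $\|\mu_i\|_{tv}\le M$ and*
$$(f_1-f_2)\,d(\mu_1-\mu_2)=-|f_1-f_2|\,d|\mu_1-\mu_2|.\tag{6.1}$$
*If $k_i(x,x)\le1$ for all $x$, then $\|f_i\|_\infty\le\|f_i\|_{H_i}\le R\le M$.*

*Proof.* The first two claims follow from $|h_i|\le|L|_1$ and from the monotonicity of $\partial L(y,\cdot)$. The first claim gives $\|f_i\|_{H_i}\le M$. Since $L\ge0$, the slope of $L(y,\cdot)$ is nonnegative on $(B,\infty)$ and nonpositive on $(-\infty,-B)$. Hence $-h_if_i\le B|L|_1$ everywhere, and $\|f_i\|_{H_i}^2=\int f_i\,d\mu_i\le BM$. ∎

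The next lemma shows that no square root is lost between kernels whose feature maps have a symmetric inner product.

**Lemma 6.2.** *Let $\Phi_1,\Phi_2$ be continuous feature maps of $k_1,k_2$ into the same real Hilbert space, with norms at most $c$. Suppose that $\langle\Phi_1(x),\Phi_2(x')\rangle$ is symmetric in $x$ and $x'$. Put $E_i=\int(\Phi_1-\Phi_2)\,d\mu_i$ for $i=1,2$. Then there is a vector $E_0$ with $\|E_0\|^2\le\langle E_1,E_2\rangle$ and*
$$f_1(x)-f_2(x)=\langle E_0,\Phi_1(x)\rangle+\langle E_2,\Phi_2(x)\rangle.\tag{6.2}$$
*In particular,*
$$\|f_1-f_2\|_\infty\le2c\max\{\|E_1\|,\|E_2\|\}\le2cM\sup_x\|\Phi_1(x)-\Phi_2(x)\|.$$

*Proof.* Let $F_i=\int\Phi_i\,d\mu_i$, so that $f_i=\langle F_i,\Phi_i(\cdot)\rangle$. Put $E_0=F_1-F_2$ and $k_{12}(x,x')=\langle\Phi_1(x),\Phi_2(x')\rangle$. Expanding both sides gives
$$\|E_0\|^2=\int(f_1-f_2)\,d(\mu_1-\mu_2)+\iint(k_1+k_2-2k_{12})\,d\mu_1\,d\mu_2 .$$
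The first term is nonpositive by (6.1). The second equals $\langle E_1,E_2\rangle$, because $k_{12}$ is symmetric. The same symmetry gives
$$f_1(x)-f_2(x)-\langle E_0,\Phi_1(x)\rangle=\langle F_2,\Phi_1(x)-\Phi_2(x)\rangle=\langle E_2,\Phi_2(x)\rangle.\qquad∎$$

For finite measures $\Lambda_1,\Lambda_2$ with densities $p_1,p_2$ relative to a common measure, let $\mathrm{He}(\Lambda_1,\Lambda_2)=\|\sqrt{p_1}-\sqrt{p_2}\|_{L^2}$ be their Hellinger distance. Suppose that $\Lambda_1,\Lambda_2$ are the spectral measures of $k_1,k_2$. The *Fourier features* $\Phi_j(x)=\sqrt{p_j}\,e^{i\langle\cdot,x\rangle}$ take values in the complex space $L^2$, which we regard as a real Hilbert space. They satisfy the assumptions of Lemma 6.2 with $c=1$, so that
$$\|f_1-f_2\|_\infty\le2M\,\mathrm{He}(\Lambda_1,\Lambda_2).\tag{6.3}$$

The spectral measure of $k_w$ is $\Lambda_w=\bigotimes_jN(0,2w_j^2)$. The squared Hellinger distance is subadditive over products of probability measures. Therefore
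$$\mathrm{He}^2(\Lambda_w,\Lambda_v)\le\sum_{j:\,w_j\ne v_j}2\Big(1-\sqrt{\tfrac{2w_jv_j}{w_j^2+v_j^2}}\Big)\le\sum_{j:\,w_j\ne v_j}\frac{2(w_j-v_j)^2}{w_j^2+v_j^2}.\tag{6.4}$$

Our last tool deals with a change of normalization.

**Lemma 6.3.** *Let $k_1(x,x)\le1$ for all $x$, and let $k_2(x,x')=\rho(x)k_1(x,x')\rho(x')$ for a continuous $\rho:\mathcal X\to(0,1]$ with $1-\rho\le\varepsilon$. Then $\|f_1-f_2\|_\infty\le R\sqrt{2\varepsilon}+2M\varepsilon$.*

*Proof.* Put $g=k_1(\rho\mu_2)\in H_1$ and $\nu=\mu_1-\mu_2$. Then $f_2=\rho g$ and $\mu_1-\rho\mu_2=\rho\nu+(1-\rho)\mu_1$. Hence
$$\|f_1-g\|_{H_1}^2=\int\big[(f_1-f_2)-(1-\rho)f_1\big]\,d\nu+\int(1-\rho)(f_1-g)\,d\mu_1 .$$
By (6.1), the first integral is at most $\int\big[(1-\rho)|f_1|-|f_1-f_2|\big]\,d|\nu|$.

Wherever $h_1\ne h_2$, the closed interval between $f_1(x)$ and $f_2(x)$ meets $[-B,B]$. Thus $|f_1|\le B+|f_1-f_2|$ holds $|\nu|$-almost everywhere. Since also $|f_1|\le M$, the last integrand is at most $\varepsilon\min\{B,M\}$. With $\|\nu\|_{tv}\le2M$ we obtain
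$$\|f_1-g\|_{H_1}^2\le2\varepsilon R^2+\varepsilon M\|f_1-g\|_{H_1}.$$
So $\|f_1-g\|_{H_1}\le R\sqrt{2\varepsilon}+M\varepsilon$. The claim follows from $f_1-f_2=\rho(f_1-g)+(1-\rho)f_1$. ∎

### 6.2 Appendix B: Proofs for results in Section 2

We abbreviate $f_w=f_{\mathrm P,\lambda,k_w}$. The first lemma is effective for small weights and the second for large weights.

**Lemma 6.4.** *Let $w,v\in[0,\infty)^d$ and $\varepsilon=\sum_j|w_j^2-v_j^2|$. Then*
$$\|f_w-f_v\|_\infty\le2R\sqrt\varepsilon+4M\varepsilon+3M|w-v|.$$

*Proof.* We use the Taylor features of the Gaussian kernel, cf. Steinwart et al. (2006):
$$\Phi_w(x)=e^{-\sum_jw_j^2x_j^2}\Big(\prod_j\frac{(\sqrt2\,w_jx_j)^{n_j}}{\sqrt{n_j!}}\Big)_{n\in\mathbb N_0^d}\in\ell^2(\mathbb N_0^d).$$
They satisfy $\langle\Phi_w(x),\Phi_v(x')\rangle=\exp(-\sum_j(w_jx_j-v_jx_j')^2)$. Hence they are unit vectors with $\|\Phi_w(x)-\Phi_v(x)\|\le\sqrt2\,|w-v|$.

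Let $u_j=\max\{w_j,v_j\}$. Put
$$\rho_w(x)=\exp\Big(-\sum_j(u_j^2-w_j^2)x_j^2\Big),\qquad\varepsilon_w=\sum_j(u_j^2-w_j^2),$$
and define $\rho_v,\varepsilon_v$ in the same way. Then $0\le1-\rho_w\le\varepsilon_w$, $0\le1-\rho_v\le\varepsilon_v$ and $\varepsilon_w+\varepsilon_v=\varepsilon$.

We pass from $k_w$ to $k_v$ through the kernels with feature maps $\rho_w\Phi_w$ and $\rho_v\Phi_v$. By Lemma 6.3, the first and the last step together cost at most
$$R\big(\sqrt{2\varepsilon_w}+\sqrt{2\varepsilon_v}\big)+2M\varepsilon\le2R\sqrt\varepsilon+2M\varepsilon .$$
For the middle step, note that
$$\langle\rho_w(x)\Phi_w(x),\rho_v(x')\Phi_v(x')\rangle=\exp\Big(\sum_j\big(2w_jv_jx_jx_j'-u_j^2x_j^2-u_j^2x_j'^2\big)\Big)$$
is symmetric, and that $\|\rho_w\Phi_w-\rho_v\Phi_v\|\le\varepsilon+\sqrt2|w-v|$ on $\mathcal X$. By Lemma 6.2, this step costs at most $2M(\varepsilon+\sqrt2|w-v|)$. ∎

**Lemma 6.5.** *Let $w,v\in[0,\infty)^d$ and $\delta=|w-v|$. Suppose that $\min\{w_j,v_j\}\ge\theta>0$ whenever $w_j\ne v_j$. Then*
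$$\|f_w-f_v\|_\infty\le\sqrt2\,R\,\delta/\theta+6M\delta .$$

*Proof.* Coordinates with $w_j=v_j=0$ do not enter the kernels, and we omit them. For $s\in[0,1]$ let $w(s)=w+s(v-w)$, and let $q_s$ be the square root of the Lebesgue density of $\Lambda_{w(s)}$. The curve $s\mapsto q_s$ is continuously differentiable in $L^2$. Its derivative is $\dot q_s=\frac12S(Z)q_s$, where
$$S(Z)=\sum_j\alpha_j(Z_j^2-1),\qquad Z_j=\frac{\xi_j}{\sqrt2\,w_j(s)},\qquad\alpha_j=\frac{v_j-w_j}{w_j(s)} .$$
We have $|\alpha|\le\delta/\theta$, and $Z$ is standard normal under $\Lambda_{w(s)}$.

For $x,x'\in\mathcal X$ put $\beta_j=\sqrt2\,w_j(s)(x_j-x_j')$ and $b=\sum_j\alpha_j^2\beta_j^2\le8\delta^2$. Then $e^{-|\beta|^2/2}=k_{w(s)}(x,x')$, and
$$\mathbb E\big[S(Z)^2e^{i\langle\beta,Z\rangle}\big]=e^{-|\beta|^2/2}\,\mathbb E\big[S(Z+i\beta)^2\big]=e^{-|\beta|^2/2}\Big(2|\alpha|^2-4b+\big(\textstyle\sum_j\alpha_j\beta_j^2\big)^2\Big).$$
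Now $(\sum_j\alpha_j\beta_j^2)^2\le b|\beta|^2$ and $|\beta|^2e^{-|\beta|^2/2}\le1$. So the right-hand side differs from $2|\alpha|^2k_{w(s)}(x,x')$ by at most $4b\le32\delta^2$.

Let $\mu_s$ be a dual measure of $f_{w(s)}$ and $\hat\mu_s(\xi)=\int e^{i\langle\xi,x\rangle}d\mu_s$. We integrate the last display against $\mu_s\otimes\mu_s$. Since $\iint k_{w(s)}\,d\mu_s\,d\mu_s\le R^2$ by Lemma 6.1, we get
$$4\|\dot q_s\hat\mu_s\|_{L^2}^2\le2R^2\delta^2/\theta^2+32M^2\delta^2\le D^2,\qquad D:=\sqrt2R\delta/\theta+6M\delta .$$
Moreover, $|\hat\mu_s|\le M$ and $s\mapsto\dot q_s$ is uniformly continuous. Hence, for $r\in\{s,s'\}$,
$$\|(q_{s'}-q_s)\hat\mu_r\|_{L^2}\le|s'-s|\,\big(D/2+o(1)\big)$$
uniformly as $|s'-s|\to0$. Lemma 6.2 with the Fourier features yields $\|f_{w(s')}-f_{w(s)}\|_\infty\le|s'-s|(D+o(1))$. Summing over finer and finer partitions of $[0,1]$ gives the claim. ∎

**Proof of Theorem 2.2.** The bound $2R$ follows from Lemma 6.1. We may assume $\delta>0$. Since $\sum_j|w_j^2-v_j^2|\le|w+v|\,\delta\le2\delta$, Lemma 6.4 gives the bound $3R\sqrt\delta+11M\delta$.

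Now let $\theta=\delta^{1/3}d^{-1/6}$ and $J=\{j:\min\{w_j,v_j\}<\theta\}$. Then
$$\sum_{j\in J}|w_j^2-v_j^2|\le\sum_{j\in J}|w_j-v_j|\,\big(2\theta+|w_j-v_j|\big)\le2\theta\sqrt d\,\delta+\delta^2,\tag{6.5}$$
and the left-hand side is also at most $2\delta$. We change the coordinates in $J$ first, using Lemma 6.4, and then the others, using Lemma 6.5. Because $R\le M$,
$$\|f_w-f_v\|_\infty\le2R\sqrt{2\theta\sqrt d\,\delta}+2R\delta+11M\delta+\frac{\sqrt2R\delta}{\theta}+6M\delta\le3\sqrt2\,R\,d^{1/6}\delta^{2/3}+19M\delta.\qquad∎$$

**Proof of Theorem 2.4.** The converse part of (R) and Assumption 2.3 give the following criterion. Let $\mathrm P$ be the empirical measure of $N$ points $(x_i,y_{e_i})$ with signs $e_i=\pm1$. Then a function $f$ is the SVM if
$$f=\sum_ie_ic_i\,k(\cdot,x_i),\qquad0\le c_i\le\sigma M/N,\qquad f(x_i)=e_it\ \text{ for all }i.\tag{6.6}$$

Put $\zeta=4\sqrt{t/(\sigma M)}\le1$, so that $t/\zeta=R_0/4$ and $t/\zeta^2=\sigma M/16$. For $0<r\le1$, the odd function $G_r(z)=e^{-(z-r)^2/4}-e^{-(z+r)^2/4}$ satisfies
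$$r^2/2\le G_r(r)=1-e^{-r^2}\le r^2,\qquad G_r(1)=2e^{-(1+r^2)/4}\sinh(r/2)\ge0.6\,r.\tag{6.7}$$
In both constructions below, unused coordinates and their weights are set to zero.

*First construction.* Let $n=\min\{\lfloor(d-2)/2\rfloor,\lfloor1/\delta\rfloor\}$, so that $n\ge\frac15\min\{d,1/\delta\}$. Define positive numbers $a,b,\eta$ by
$$a^3=\frac{\delta}{8\sqrt n},\qquad b^2=a^2-3a^4,\qquad\eta^2=n\big(3a^4-\log\cosh(2a^2)\big).$$
This is possible because $na^2\le1/4$ and $0\le\log\cosh(2a^2)\le2a^4$. The same inequalities give $\sqrt n\,a^2\le\eta\le1$.

Write $x=(\bar x,z)$ with $\bar x\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and $z\in\mathbb R$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, take
$$w=(a\mathbf 1,b\mathbf 1,\tfrac12,\tfrac12),\qquad v=(b\mathbf 1,a\mathbf 1,\tfrac12,\tfrac12).$$
Both vectors lie in $\mathcal W_d$, and $|w-v|=\sqrt{2n}\,(a-b)\le3\sqrt{2n}\,a^3\le\delta$. Let
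$$S_1=\{-1,1\}^n\times\{0\}\times\{\eta\},\qquad S_2=\{0\}\times\{-1,1\}^n\times\{-\eta\}.$$
The data are the $N=2^{n+2}$ points $(p,\pm\zeta)$, $p\in S_1\cup S_2$, with labels $y_\pm$.

Let $\bar k_w$ be the factor of $k_w$ which belongs to $\bar x$, and put $F_w=2^{-n}\sum_{p\in S_1}\bar k_w(\cdot,p)$. On $S_1$ this function equals
$$\chi:=\Big(\frac{1+e^{-4a^2}}2\Big)^n=e^{-2na^2}\cosh^n(2a^2)\ge e^{-1/2}.$$
On $S_2$ it equals $e^{-na^2-nb^2-\eta^2}$, which is again $\chi$ by the choice of $\eta$. In particular $\chi\le e^{-na^2}$. Consequently the function
$$(\bar x,z)\mapsto t\,\frac{F_w(\bar x)}{\chi}\,\frac{G_\zeta(z)}{G_\zeta(\zeta)}$$
takes the values $\pm t$ at all data points. Its coefficients $c_i$ vanish over $S_2$. Over $S_1$ they equal
$$\frac{2^{-n}t}{\chi\,G_\zeta(\zeta)}\le\frac{4\cdot2^{-n}t}{\zeta^2}=\frac{\sigma M}{N}.$$
By (6.6), this function is $f_w$. By symmetry, $f_v$ is given by the same formula with $F_v=2^{-n}\sum_{p\in S_2}\bar k_v(\cdot,p)$ in place of $F_w$.

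At $x^*=(0,0,1,1)$ we obtain from (6.7)
$$f_w(x^*)-f_v(x^*)=\frac{e^{-na^2}}{\chi}\,G_\eta(1)\,\frac{t\,G_\zeta(1)}{G_\zeta(\zeta)}\ge0.36\,\frac{\eta t}{\zeta}=0.09\,R_0\eta .$$
Finally, $\eta\ge\frac14n^{1/6}\delta^{2/3}\ge\frac14\,5^{-1/6}\psi_d(\delta)$. This proves the first bound.

*Second construction.* Take the two points $\pm p$, where $p=(1,\zeta)$, with labels $y_\pm$. Let $w=(a,\frac12)$ with $0\le a\le\zeta/2$. By (6.6),
$$f_w=c\,\big(k_w(\cdot,p)-k_w(\cdot,-p)\big),\qquad c=\frac{t}{1-e^{-4a^2-\zeta^2}}\le\frac{2t}{\zeta^2}\le\frac{\sigma M}2 .$$
Thus $f_w(0,1)=t\,G_\zeta(1)\,\varphi(a^2)$ with $\varphi(s)=e^{-s}/(1-e^{-4s-\zeta^2})$. For $0\le s\le\zeta^2/4$,
$$-\varphi'(s)\ge\frac{4e^{-5s-\zeta^2}}{(4s+\zeta^2)^2}\ge\frac{e^{-9/4}}{\zeta^4}\ge\frac{0.1}{\zeta^4}.$$
We compare $a=\zeta/4$ with $a=\zeta/4+\delta'$, where $\delta'=\min\{\delta,\zeta/4\}$. The squares of these numbers differ by at least $\zeta\delta'/2$. So the two predictions at $(0,1)$ differ by at least
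$$0.03\,\frac{t\delta'}{\zeta^2}=\frac{0.03}{16}\min\{\sigma M\delta,R_0\}.$$
This proves the second bound. ∎

**Proof of Corollary 2.5.** The upper bound is Theorem 2.2. For the lower bound we apply Theorem 2.4 with the following choices.

1. Hinge loss: $t=\sigma=1$ and $y_\pm=\pm1$. Here $M\ge16$ and $R_0=R$.
2. Pinball loss: $\sigma=\min\{\tau,1-\tau\}/\max\{\tau,1-\tau\}$, $t=\min\{B,\sigma M/16\}$ and $y_\pm=\pm t$. Here $R_0\ge\sigma R/4$.
3. $\epsilon$-insensitive loss: $\sigma=1$, $t=M/16$ and $y_\pm=\pm(t+\epsilon)$. Here $R_0=R/4$. ∎

**Proof of Corollary 2.6.** Change the distribution and the regularization parameter using (S), and then the weights using Theorem 2.2. Both $M$ and $R$ decrease with $\lambda$. ∎

### 6.3 Appendix C: Proofs for results in Section 3

For a finite measure $\Pi$ on $\mathbb R^d$, let $\mathrm{CP}(\Pi)=e^{-\Pi(\mathbb R^d)}\sum_{n\ge0}\Pi^{*n}/n!$ be the compound Poisson law. Comparing Fourier transforms shows that the kernel of a node $u$ in layer $i\ge2$ has the spectral measure
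$$\Lambda_u=\mathrm{CP}\Big(2\gamma_i^{-2}\sum_cw_{u,c}^2\Lambda_c\Big).\tag{6.8}$$
A related description of compositional kernels by branching processes is due to Liang and Tran-Bach (2020).

We need the standard inequality
$$\mathrm{He}\big(\mathrm{CP}(\Pi_1),\mathrm{CP}(\Pi_2)\big)\le\mathrm{He}(\Pi_1,\Pi_2).\tag{6.9}$$
To see it, note that $\mathrm{CP}(\Pi)$ is the image under summation of the law $e^{-\Pi(\mathbb R^d)}\sum_n\Pi^{\otimes n}/n!$ on finite sequences. The squared Hellinger distance of two such laws is $2-2\exp(-\mathrm{He}^2(\Pi_1,\Pi_2)/2)$, and taking images does not increase it.

**Proof of Theorem 3.1.** Let $\theta=\delta_1^{1/3}d^{-1/6}$ if $0<\delta_1\le1/d$, and $\theta=\infty$ otherwise. Let $\mathbf U$ arise from $\mathbf W$ by replacing each first layer weight $w_{u,j}$ with $v_{u,j}$ whenever $\min\{w_{u,j},v_{u,j}\}<\theta$.

*From $\mathbf W$ to $\mathbf U$.* Let $\varepsilon$ be the maximum over the leaves of $\sum|w_{u,j}^2-v_{u,j}^2|$, where the sum runs over the replaced weights. If $\theta<\infty$ we use (6.5), and otherwise we use $\varepsilon\le2\delta_1$. In both cases $\sqrt\varepsilon\le(1+\sqrt2)\psi_d(\delta_1)$.

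The leaf kernels change by at most $8\gamma_1^{-2}\varepsilon$ in the supremum norm. Layer $i$ multiplies such a change by at most $2\gamma_i^{-2}$. Hence $\|k_{\mathbf W}-k_{\mathbf U}\|_\infty\le\min\{1,4\Gamma_1^2\varepsilon\}$. By (S), the SVM changes by at most
$$3M\|k_{\mathbf W}-k_{\mathbf U}\|_\infty^{1/2}\le6M\Gamma_1\sqrt\varepsilon\le15M\Gamma_1\psi_d(\delta_1).$$

*From $\mathbf U$ to $\mathbf V$.* Let $D_i$ be the largest Hellinger distance between the two spectral measures $\Lambda_u,\Lambda_u'$ of a node $u$ in layer $i$. By (6.4), $D_1\le\delta_1/\theta\le\psi_d(\delta_1)$. For $u$ in layer $i\ge2$, the triangle inequalities in $\ell^2$ and $L^2$ give
$$\mathrm{He}\Big(\sum_cw_{u,c}^2\Lambda_c,\sum_cv_{u,c}^2\Lambda_c'\Big)\le\Big(\sum_c\big(|w_{u,c}-v_{u,c}|+v_{u,c}\,\mathrm{He}(\Lambda_c,\Lambda_c')\big)^2\Big)^{1/2}\le\delta_i+D_{i-1}.$$
By (6.8) and (6.9), $D_i\le\sqrt2\,\gamma_i^{-1}(\delta_i+D_{i-1})$. Thus $D_m\le\Gamma_2\psi_d(\delta_1)+\sum_{i\ge2}\Gamma_i\delta_i$, and (6.3) completes the proof. ∎

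**Proof of Theorem 3.2.** We begin with the last assertion. The kernel $k_{\mathbf W}$ is a smooth function of $x-x'$ which is even in each coordinate. This gives the moments and the invariance. By (6.8) and induction, the spectral measure dominates a positive multiple of the convolution of the Gaussian measures of all leaves. This convolution is nondegenerate, so the support is $\mathbb R^d$.

Now let $\mathcal F_N$ be the set of all $\mathrm P$ for which the supremum in the theorem is at most $N$. By (W), $\mathcal F_N$ is closed. The probability measures on $\mathcal X\times\mathbb R$ form a Polish space. By Baire's theorem, it suffices to show that every nonempty open set $\mathcal U$ contains some $\mathrm P\notin\mathcal F_N$.

Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$, and $k(x,x')=\kappa(x-x')$. Let $H$ be the RKHS of $k$ on $\mathbb R^d$ and $\Phi(x)=k(\cdot,x)$. The vector $\Phi(x)$ corresponds isometrically to $e^{i\langle\cdot,x\rangle}\in L^2(\Lambda)$. The assumptions on $\Lambda$ therefore imply the following.

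- The map $\Phi$, and hence every $g\in H$, has bounded continuous derivatives up to order two.
- The function $\kappa$ has bounded derivatives up to order four and is even in its first argument.
- For finitely many distinct points $p$, the vectors $\Phi(p),\partial_1\Phi(p),\partial_2\Phi(p)$ are jointly linearly independent.

*Step 1: the background distribution.* The set $\mathcal U$ contains a measure $\mathrm P_0=\sum_{i=1}^np_i\delta_{(x^i,y_i)}$ with $p_i>0$ and $y_1\ne0$, where $x^i=(u_i,z_i)$ and the $z_i$ are distinct. Choose $p_0\in(0,1)$ so small that $(1-p_0)\mathrm P_0+p_0\mathrm Q\in\mathcal U$ for every probability measure $\mathrm Q$.

Let $f_s=k^{(s)}\mu_s$ be the SVM for $\mathrm P_0$, $\lambda/(1-p_0)$ and $k^{(s)}$, with dual measure $\mu_s=\sum_ic_i(s)\delta_{x^i}$. Each input carries only one label, so we omit the labels from dual measures. From now on, $s\to0$ along a sequence for which the bounded vectors $c(s)$ converge to some $c\in\mathbb R^n$.

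We have $c\ne0$. Otherwise $f_s(x^1)\to0\ne y_1$, and (R) would give $|c_1(s)|\ge(1-p_0)p_1\min\{\tau,1-\tau\}/(2\lambda)$ for small $s$, a contradiction. Hence $G(z)=\sum_ic_i\,\partial_1^2\kappa(0,z-z_i)$ satisfies
$$\sum_ic_iG(z_i)=-\int\xi_1^2\,\Big|\sum_jc_je^{i\langle\xi,(0,z_j)\rangle}\Big|^2d\Lambda(\xi)<0 .$$
By continuity there is a point $z_0\in(-1,1)^{d-1}\setminus\{z_1,\dots,z_n\}$ with $G(z_0)\ne0$.

*Step 2: test functions.* By linear independence, there are $g_0,g_1,g_2\in H$ such that, for $0\le i\le n$,
$$g_0(0,z_i)=\partial_1g_1(0,z_i)=\mathbf 1_{\{i=0\}},\qquad g_1(0,z_i)=g_2(0,z_i)=0,\qquad\partial_2g_2(0,z_0)=1 .$$
The vectors $\Phi(0,z_i)$ and $\partial_2\Phi(0,z_0)$ lie in the closure of $V=\operatorname{span}\{\Phi(0,z):z\in[-1,1]^{d-1}\}$. They therefore define linearly independent functionals on $V$. So we may take $g_2$ to be a finite sum $\sum_j\beta_j\Phi(0,\zeta_j)\in V$. Then $g_2$ is even in $x_1$.

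*Step 3: three new points.* We shall choose constants $a,b\ge1$ below. The letter $C$ denotes constants which do not depend on $s$, $a$ or $b$. The symbols $O$ and $o$ refer to $s\to0$ with $a,b$ fixed. Let $e_1$ be the first unit vector of $\mathbb R^{d-1}$, and put
$$q_\pm=(\pm1,z_0),\qquad q_0=(0,z_0+as^2e_1),\qquad r=\sqrt{s^2+bs^4},$$
$$\mathrm P=(1-p_0)\mathrm P_0+\frac{p_0}3\sum_{q\in\{q_+,q_-,q_0\}}\delta_{(q,f_s(q))} .$$
For small $s$, all $n+3$ inputs are distinct points of $\mathcal X$, $r^2\le2s^2\le1$, and $\mathrm P\in\mathcal U$. Since $0\in\partial L(y,y)$, we have $f_{\mathrm P,\lambda,k^{(s)}}=f_s$, with dual measure $\mu_s$.

Let $\tilde f=f_{\mathrm P,\lambda,k^{(r)}}$ have the dual measure $\tilde\mu$. Put $\nu=\tilde\mu-\mu_s$ and $\Delta=k^{(r)}-k^{(s)}$, so that
$$\tilde f-f_s=k^{(r)}\nu+\Delta\mu_s.\tag{6.10}$$
The masses of $\nu$ and $\tilde\mu$ at $q_+,q_-,q_0$ agree. We denote them by $\nu_+,\nu_-,\nu_0$.

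*Step 4: one of these masses is large.* We have $\Delta(x,x')=\int_s^r(x_1-x_1')\,\partial_1\kappa\big(\rho(x_1-x_1'),z-z'\big)\,d\rho$ and $\partial_1\kappa(0,\cdot)=0$. Hence, uniformly on $\mathcal X\times\mathcal X$,
$$\Delta(x,x')=\tfrac12bs^4\Big((x_1-x_1')^2\,\partial_1^2\kappa(0,z-z')+O(s)\Big).\tag{6.11}$$
Write $\|\nu\|_r=\|\int\Phi(T_rx)\,d\nu\|_H$. We integrate (6.10) against $\nu$ and use (6.1). For small $s$ this gives
$$\|\nu\|_r^2\le2M^2\|\Delta\|_\infty\le Cbs^4.\tag{6.12}$$

Next let $\omega=\delta_{q_+}+\delta_{q_-}-2\delta_{q_0}$. A Taylor expansion of $\Phi$ at $(0,z_0)$ gives $\|\omega\|_r\le Cas^2$. From (6.11) and the identity $(1-u_i)^2+(1+u_i)^2-2u_i^2=2$ we get $\int(\Delta\mu_s)\,d\omega=bs^4(G(z_0)+o(1))$. By (6.10), (6.12) and the Cauchy–Schwarz inequality,
$$\Big|\int(\tilde f-f_s)\,d\omega\Big|\ge\big(b\,|G(z_0)|-Ca\sqrt b-o(1)\big)s^4 .$$
Given $a$, we choose $b$ so large that the right-hand side is positive for small $s$. Then $\tilde f$ differs from the label at one of the three new points. By (R),
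$$\max\{|\nu_+|,|\nu_-|,|\nu_0|\}\ge m_0:=\frac{p_0\min\{\tau,1-\tau\}}{6\lambda}.$$

*Step 5: the mass at $q_0$ is large.* By (6.12), $\int g_j(T_rx)\,d\nu=O(s^2)$ for $j=0,1$. On the other hand, Taylor expansions at the points $(0,z_i)$ give
$$\int g_0(T_rx)\,d\nu=\nu_++\nu_-+\nu_0+O(s),\qquad\int g_1(T_rx)\,d\nu=r(\nu_+-\nu_-)+O(s^2).$$
It follows that $\nu_\pm=-\nu_0/2+O(s)$. By Step 4, $|\nu_0|\ge m_0$ for small $s$.

*Step 6: conclusion.* By the form of $g_2$,
$$\sum_j\beta_j(\tilde f-f_s)(0,\zeta_j)=\int g_2(T_rx)\,d\tilde\mu-\int g_2(T_sx)\,d\mu_s .$$
The function $g_2$ is even in $x_1$ and vanishes at all $(0,z_i)$. So both integrands are bounded by $Cs^2$ at every input other than $q_0$, whereas $g_2(q_0)=as^2+O(s^4)$. Therefore
$$\|\tilde f-f_s\|_\infty\sum_j|\beta_j|\ge\big(m_0a-C-o(1)\big)s^2 .$$
We first fix $a$ with $m_0a\ge C+1+\sum_j|\beta_j|$, and then $b$ as in Step 4. For small $s$ we obtain
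$$\|f_{\mathrm P,\lambda,k^{(r)}}-f_{\mathrm P,\lambda,k^{(s)}}\|_\infty\ge s^2,\qquad0<r-s\le bs^3/2 .$$
Since $\phi(r-s)=o(s^2)$, we have $\mathrm P\notin\mathcal F_N$ for small $s$. ∎

### 6.4 Appendix D: Proofs for results in Section 4

**Proof of Proposition 4.1.** Let $\delta=|w-v|$.

(1) We use (6.2) with the Fourier features. By (6.4), $\|E_0\|$ and $\|E_2\|$ are at most $M\sqrt{2d}\,(1-s)$. Moreover, $\|\Phi_i(x)-\Phi_i(x')\|^2=2-2k_i(x,x')\le8|w|^2$ on $\mathcal X$, and $(1-s)|w|=\delta$. So the oscillation of $f_w-f_v$ on $\mathcal X$ is at most $8\sqrt d\,M\delta$. This proves the claim if $f_w-f_v$ has a zero.

Otherwise $f_w-f_v$ has constant sign, say $f_w>f_v$. By (6.1), the dual measures satisfy $\mu_w\le\mu_v$. Since $k_w\ge0$,
$$f_v<f_w\le k_w\mu_v\le f_v+M\|k_w-k_v\|_\infty\le f_v+8M\delta .$$
The other sign is treated in the same way.

(2) Let $\Phi_w$ be the Taylor features from the proof of Lemma 6.4. Then $e^{\sum_jw_j^2x_j^2}\Phi_w(x)$ is a feature map of $\tilde k_w$ with norm at most $e$. The feature maps for $w$ and $v$ have the symmetric inner product $\exp(2\sum_jw_jv_jx_jx_j')$, and they differ by at most $e(2+\sqrt2)\delta$. Lemma 6.2 gives the bound $2e^2(2+\sqrt2)M\delta\le51M\delta$. ∎
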